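# A short proof of convergence of the modified forward–reflected–backward method for variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Hieu, Anh and Muu introduced a forward–reflected–backward method with self-adaptive stepsizes for finding a zero of $A+B$ in a real Hilbert space, where $A$ is maximally monotone and $B$ is monotone and Lipschitz continuous. They proved weak convergence when a zero exists and the stepsize parameter $\mu$ lies in $(0,\frac12)$. We give a short proof of this theorem under the same hypotheses. Each iterate is paired with one auxiliary point, and a single Hilbert space identity shows that the pairs are eventually Fejér monotone in the product space. The same estimate gives $R$-linear convergence if, in addition, $A+B$ is strongly monotone. Behind the proof is the fact that the pairs are exactly the iterates of Tseng's method, with doubled stepsizes, for an inclusion in the product space.

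**Keywords** Forward–reflected–backward method · Tseng's method · Fejér monotonicity · Product space

**Mathematics Subject Classification** 65J15 · 47H05 · 47J25 · 47J20

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $A:H\rightrightarrows H$ is maximally monotone, and $B:H\to H$ is monotone and Lipschitz continuous with constant $L>0$. We study the variational inclusion

$$\text{Find } x^*\in H \text{ such that } 0\in (A+B)(x^*), \tag{VI}$$

and assume that its solution set $\Omega$ is nonempty. Two familiar models have this form. Minimizing a sum $f+g$ of convex functions, with $f$ smooth, corresponds to $A=\partial g$ and $B=\nabla f$. A variational inequality over a closed convex set $C$ corresponds to the normal cone $A=N_C$.

The forward–backward method (Lions and Mercier 1979; Passty 1979) may fail for (VI) when $B$ is not cocoercive. Tseng (2000) repaired it with a second forward step:

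$$\bar x_n=J_{\lambda_n A}(x_n-\lambda_n B(x_n)),\qquad x_{n+1}=\bar x_n-\lambda_n(B(\bar x_n)-B(x_n)), \tag{MFBSM}$$

where $J_{\lambda A}=(I+\lambda A)^{-1}$. Malitsky and Tam (2020) found a method that needs only one new value of $B$ per iteration:

$$x_{n+1}=J_{\lambda_nA}\big(x_n-\lambda_nB(x_n)-\lambda_{n-1}(B(x_n)-B(x_{n-1}))\big). \tag{FRBSM}$$

Hieu et al. (2021) supplied (FRBSM) with a stepsize rule that uses neither $L$ nor a linesearch. Their main result (Theorem 3.1 there) is the weak convergence of the iterates. Their Theorem 3.2 adds an $R$-linear rate when $A$ is strongly monotone.

The proofs of Malitsky and Tam (2020) and Hieu et al. (2021) use an energy that contains an inner product of indefinite sign. One application of Young's inequality shows that the energy decreases, and another bounds it from below. A further step passes from the limit of the energy to the limit of the distance to a solution. Muñoz García and Roldán (2026) follow the same pattern for a linesearch variant. The shortest analysis known to us is that of Morin et al. (2023), written for a more general scheme whose parameters are tied to Lipschitz constants. It measures the distance from a shifted iterate, which makes the energy nonnegative, but it still needs a weighted Young inequality and the final passage from energy to distance.

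In this paper all three steps are removed. We attach to $x_n$ the point

$$y_n=x_n-2\lambda_{n-1}(B(x_n)-B(x_{n-1}))$$

and show that, from some index on, the ordinary distance in $H\times H$ from $(x_n,y_n)$ to $(p,p)$ is non-increasing for every $p\in\Omega$. This yields both theorems of Hieu et al. (2021) for their whole parameter range $\mu\in(0,\frac12)$. The only result on monotone operators that the proofs use is Minty's theorem, which is needed anyway to define the iteration.

The ingredients are classical. The diagonal of a product space goes back to Pierra (1984). Our key estimate is the one that Tseng (2000) used for (MFBSM) and that Solodov and Svaiter (1999) used for their hybrid proximal extragradient method. It is also known that (FRBSM) arises from (MFBSM) when one value of $B$ is replaced by an older one (Böhm et al. 2022; Tran-Dinh 2023). What we add is the choice of the pair $(x_n,y_n)$, for which (FRBSM) becomes (MFBSM) with no alteration. To the best of our knowledge this has not been observed before.

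Section 2 proves two standard lemmas. Section 3 states the algorithm and proves the two theorems. Section 4, which the proofs do not use, illustrates the construction.

## 2 Preliminaries

An operator $T:H\rightrightarrows H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in T(x)$ and $v\in T(y)$. It is *$\gamma$-strongly monotone*, for $\gamma>0$, if this inner product is always at least $\gamma\|x-y\|^2$. A monotone operator is *maximally monotone* if it has no proper monotone extension. The sum $A+B$ is clearly monotone.

By the theorem of Minty (1962), for each $t>0$ the resolvent $J_{tA}$ is single-valued and defined on all of $H$. By definition, $u=J_{tA}(z)$ means $z-u\in tA(u)$.

In any real Hilbert space, expanding the squares gives

$$\|b-d\|^2=\|a-d\|^2-\|a-c\|^2+\|b-c\|^2-2\langle a-b,c-d\rangle. \tag{1}$$

The next two lemmas are well known. We include their proofs to keep the paper self-contained.

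**Lemma 2.1** (Opial 1967) *Let $S$ be a nonempty subset of a real Hilbert space. Suppose that $\lim_n\|z_n-s\|$ exists in $\mathbb R$ for each $s\in S$, and that every weak limit of a subsequence of $\{z_n\}$ lies in $S$. Then $\{z_n\}$ converges weakly to a point of $S$.*

*Proof* The sequence is bounded, so it suffices to show that any two weak subsequential limits $s,s'$ coincide. The numbers

$$2\langle z_n,s-s'\rangle=\|z_n-s'\|^2-\|z_n-s\|^2+\|s\|^2-\|s'\|^2$$

converge. Hence $\langle s,s-s'\rangle=\langle s',s-s'\rangle$, that is, $s=s'$. □

**Lemma 2.2** *If $v_k\in(A+B)(u_k)$, $v_k\to0$ and $u_k\rightharpoonup q$, then $q\in\Omega$.*

*Proof* Let $t=1/(2L)$ and $u=J_{tA}(q-tB(q))$. Then

$$w:=2L(q-u)+B(u)-B(q)\in(A+B)(u).$$

Letting $k\to\infty$ in $\langle w-v_k,u-u_k\rangle\ge0$ gives $0\le\langle w,u-q\rangle\le-L\|u-q\|^2$. Thus $u=q$ and $0=w\in(A+B)(q)$. □

## 3 Algorithm

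The method of Hieu et al. (2021) reads as follows.

**Algorithm 3.1**

**Initialization:** Take $x_{-1},x_0\in H$, $\lambda_{-1},\lambda_0>0$ and $\mu\in(0,\frac12)$.

**Iterative step:** For $n\ge0$, compute $x_{n+1}$ by (FRBSM) and set

$$\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\mu\|x_{n+1}-x_n\|}{\|B(x_{n+1})-B(x_n)\|}\right\},$$

where the quotient is read as $+\infty$ if its denominator vanishes.

We give $H\times H$ the inner product $\langle(a,b),(a',b')\rangle=\langle a,a'\rangle+\langle b,b'\rangle$, and write $\hat u=(u,u)$ for $u\in H$. For $n\ge0$, put

$$y_n=x_n-2\lambda_{n-1}(B(x_n)-B(x_{n-1})),\qquad Z_n=(x_n,y_n).$$

In this notation (FRBSM) becomes

$$x_{n+1}=J_{\lambda_nA}\Big(\frac{x_n+y_n}{2}-\lambda_nB(x_n)\Big),\qquad y_{n+1}=x_{n+1}-2\lambda_n(B(x_{n+1})-B(x_n)). \tag{2}$$

The first equation says that $x_n+y_n-2x_{n+1}-2\lambda_nB(x_n)\in2\lambda_nA(x_{n+1})$. Adding $2\lambda_nB(x_{n+1})$ and using the second equation, we obtain

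$$v_n:=\frac{(x_n-x_{n+1})+(y_n-y_{n+1})}{2\lambda_n}\in(A+B)(x_{n+1}). \tag{3}$$

The original algorithm stops if $x_{n+1}=x_n=x_{n-1}$. In that case $v_n=0$, so $x_n\in\Omega$. We let the iteration run indefinitely in all cases.

### 3.1 Convergence of Algorithm 3.1

The sequence $\{\lambda_n\}_{n\ge0}$ is non-increasing, and each quotient in the stepsize rule is at least $\mu/L$. Hence $\lambda_n\ge\lambda_*:=\min\{\lambda_0,\mu/L\}>0$, and so $\lambda_n/\lambda_{n+1}\to1$. Fix $\sigma\in(2\mu,1)$, and choose $N\ge0$ such that $2\mu\lambda_n/\lambda_{n+1}\le\sigma$ for all $n\ge N$. By (2) and the stepsize rule,

$$\|y_{n+1}-x_{n+1}\|=2\lambda_n\|B(x_{n+1})-B(x_n)\|\le\sigma\|x_{n+1}-x_n\|,\qquad n\ge N. \tag{4}$$

**Lemma 3.1** *For all $p\in\Omega$ and $n\ge N$,*

$$\|Z_{n+1}-\hat p\|^2\le\|Z_n-\hat p\|^2-(1-\sigma^2)\|Z_n-\hat x_{n+1}\|^2-4\lambda_n\langle v_n,x_{n+1}-p\rangle. \tag{5}$$

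*Proof* Apply (1) with $(a,b,c,d)=(Z_n,Z_{n+1},\hat x_{n+1},\hat p)$. By (3),

$$\langle Z_n-Z_{n+1},\hat x_{n+1}-\hat p\rangle=2\lambda_n\langle v_n,x_{n+1}-p\rangle,$$

and by (4),

$$\|Z_{n+1}-\hat x_{n+1}\|=\|y_{n+1}-x_{n+1}\|\le\sigma\|x_n-x_{n+1}\|\le\sigma\|Z_n-\hat x_{n+1}\|. \tag{6}$$

Substituting these two relations into (1) gives (5). □

**Theorem 3.1** *Let $A$ be maximally monotone, let $B$ be monotone and Lipschitz continuous, and let $\Omega\ne\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $\Omega$.*

*Proof* Let $p\in\Omega$. Since $A+B$ is monotone, (3) gives $\langle v_n,x_{n+1}-p\rangle\ge0$. By (5), the sequence $\{\|Z_n-\hat p\|\}_{n\ge N}$ is non-increasing, hence convergent, and $Z_n-\hat x_{n+1}\to0$. Then (6) gives $Z_n-Z_{n+1}\to0$. As $\lambda_n\ge\lambda_*$, it follows that $v_n\to0$.

Suppose that $Z_{n_k}\rightharpoonup Z$. Then $\hat x_{n_k+1}\rightharpoonup Z$ as well, so $Z=\hat q$ with $x_{n_k+1}\rightharpoonup q$. By (3) and Lemma 2.2, $q\in\Omega$. Lemma 2.1, applied to $S=\{\hat p:p\in\Omega\}$, now shows that $Z_n\rightharpoonup\hat q$ for some $q\in\Omega$. Taking first components gives $x_n\rightharpoonup q$. □

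The choice $A=N_C$, whose resolvent is the metric projection $P_C$, gives the result for variational inequalities.

**Corollary 3.1** *Let $C\subset H$ be nonempty, closed and convex, and let $B$ be monotone and Lipschitz continuous. Suppose that some $x^*\in C$ satisfies $\langle B(x^*),y-x^*\rangle\ge0$ for all $y\in C$. Then the iterates of Algorithm 3.1, with $P_C$ in place of $J_{\lambda_nA}$, converge weakly to such a point.*

**Remark 3.1** With $e_n=\lambda_{n-1}(B(x_n)-B(x_{n-1}))$, we have

$$\tfrac12\|Z_n-\hat p\|^2=\|x_n-e_n-p\|^2+\|e_n\|^2=\|x_n-p\|^2-2\langle e_n,x_n-p\rangle+2\|e_n\|^2.$$

The middle expression contains the shifted iterate $x_n-e_n$ of Morin et al. (2023, Lemma 3.1). The last one belongs to the family of energies in Muñoz García and Roldán (2026, Eq. (4.5), with $\rho^2=\frac12$). So the quantity itself is not new. The simplification comes from treating it as a squared distance, to which (1) and Lemma 2.1 apply directly.

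### 3.2 Convergence rate of Algorithm 3.1

Hieu et al. (2021) obtain a linear rate when $A$ is strongly monotone. It is enough to assume this of $A+B$.

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, suppose that $A+B$ is $\gamma$-strongly monotone, and let $p$ be the unique solution of* (VI). *With $\sigma$, $N$ and $\lambda_*$ as in Sect. 3.1, put $c=\min\{(1-\sigma^2)/2,\ \gamma\lambda_*\}\in(0,\frac12)$. Then*

$$\|x_n-p\|^2\le(1-c)^{n-N}\|Z_N-\hat p\|^2,\qquad n\ge N.$$

*In particular, $\{x_n\}$ converges $R$-linearly to $p$.*

*Proof* By (3) and strong monotonicity,

$$4\lambda_n\langle v_n,x_{n+1}-p\rangle\ge4\gamma\lambda_*\|x_{n+1}-p\|^2=2\gamma\lambda_*\|\hat x_{n+1}-\hat p\|^2.$$

Hence, for $n\ge N$, (5) gives

$$\|Z_n-\hat p\|^2-\|Z_{n+1}-\hat p\|^2\ge2c\big(\|Z_n-\hat x_{n+1}\|^2+\|\hat x_{n+1}-\hat p\|^2\big)\ge c\|Z_n-\hat p\|^2.$$

Iterate this inequality and use $\|x_n-p\|\le\|Z_n-\hat p\|$. □

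**Remark 3.2** Taking, say, $\sigma=\mu+\frac12$ makes the ratio $1-c$ an explicit function of $\mu$, $\lambda_0$, $\gamma$ and $L$. As in Hieu et al. (2021), the index $N$ depends in general on the iterates. If $\lambda_0\le\mu/L$, then $\lambda_n=\lambda_0$ for all $n\ge0$ and one may take $N=0$.

## 4 Illustrations

The algorithm is unchanged, so we refer to Hieu et al. (2021, Sect. 4) for numerical experiments. The first example below explains the choice of $y_n$, and the second tests the estimate (6).

**Example 1** (Tseng's method in $H\times H$) Define operators on $H\times H$ by

$$\mathbf A(x,y)=\begin{cases}\{(a,b):a+b\in A(x)\},&x=y,\\ \emptyset,&x\ne y,\end{cases}\qquad\quad \mathbf B(x,y)=(0,B(x)).$$

The operator $\mathbf B$ is $L$-Lipschitz continuous. It need not be monotone, but it is monotone on the diagonal, which contains the domain of $\mathbf A$. Indeed, $(a,b)\in(\mathbf A+\mathbf B)(\hat u)$ if and only if $a+b\in(A+B)(u)$. Thus $\mathbf A+\mathbf B$ is monotone, and its zeros are the points $\hat p$ with $p\in\Omega$.

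For $\lambda>0$, the relation $(s,t)-\hat u\in2\lambda\mathbf A(\hat u)$ means $s+t-2u\in2\lambda A(u)$. Therefore $J_{2\lambda\mathbf A}(s,t)=\hat u$ with $u=J_{\lambda A}((s+t)/2)$, and (2) is exactly

$$\hat x_{n+1}=J_{2\lambda_n\mathbf A}\big(Z_n-2\lambda_n\mathbf B(Z_n)\big),\qquad Z_{n+1}=\hat x_{n+1}-2\lambda_n\big(\mathbf B(\hat x_{n+1})-\mathbf B(Z_n)\big).$$

This is (MFBSM) for the pair $(\mathbf A,\mathbf B)$ with stepsizes $2\lambda_n$. For constant stepsizes, the bound $\lambda<1/(2L)$ of Malitsky and Tam is therefore Tseng's bound $2\lambda<1/L$ in the product space.

**Example 2** (The endpoint $\mu=\frac12$) This instance is due to Shehu (2026). Let $H=\mathbb C\cong\mathbb R^2$ and $A(x)=B(x)=ix$, so that $\Omega=\{0\}$. Run the iteration with $\mu=\lambda_{-1}=\lambda_0=\frac12$, $x_{-1}=i$ and $x_0=1$. Since $B$ is an isometry, all stepsizes equal $\frac12$, and (FRBSM) reads

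$$(1+\tfrac i2)x_{n+1}=(1-i)x_n+\tfrac i2x_{n-1}.$$

Its solution $x_n=(-i)^n$ does not converge, so Theorem 3.1 fails at $\mu=\frac12$. Here $y_n=x_{n+1}$, and both inequalities in (6) are equalities with $\sigma=1$.

## 5 Conclusions

The forward–reflected–backward iteration is Tseng's method for the pairs $(x_n,y_n)$. For $A$ maximally monotone, $B$ monotone and Lipschitz continuous, $\Omega\neq\emptyset$ and $\mu\in(0,\frac12)$, this reduces the weak convergence theorem of Hieu, Anh and Muu to the single estimate (5) and two standard lemmas. When $A+B$ is also strongly monotone, the same estimate gives the linear rate.
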